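# Lower Bounds for Fast-Forwarding Nonexpansive Mappings and Inverse-Strongly-Monotone Flows in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

We show that the $N$-th iterate of a nonexpansive self-mapping of the Euclidean unit ball cannot be predicted much faster than by iterating, even in dimension polylogarithmic in $N$. Fix $\varepsilon,\eta\in(0,1)$ and let $N$ be large. In some dimension $d\le(\ln N)^{O(1/\eta)}$, every randomized algorithm using $N^{1-\eta}$ evaluations misses this iterate by more than $1-\varepsilon$, with probability at least $1-\varepsilon$, for some mapping. The same holds for the trajectory at time $N$ of a 1-Lipschitz, $1/N$-inverse-strongly-monotone mapping, even when resolvents are available and the set of zeros is known. No such algorithm can do better than guess whether this trajectory and the Halpern iteration have the same limit. For mappings computable in polynomial time and exponentially large $N$, prediction with a small constant error is PSPACE-hard. For gradients of smooth convex functionals, in contrast, $O(\ln N)$ resolvents suffice at any fixed accuracy.

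Keywords: Nonexpansive mapping, inverse-strongly-monotone mapping, Halpern iteration, contraction semigroup, oracle complexity, fast-forwarding

2020 Mathematics Subject Classification: Primary 47H09, 47H05, 47J25, 68Q17

## 1. Introduction

A mapping between subsets of Hilbert spaces is *nonexpansive* when it is 1-Lipschitz. A mapping $A$ of a real Hilbert space into itself is *monotone* when $\langle y-z,Ay-Az\rangle\ge0$ for all $y,z$. It is *$\alpha$-inverse-strongly-monotone*, where $\alpha>0$, when
$$\langle y-z,Ay-Az\rangle\ge\alpha\|Ay-Az\|^2$$
for all $y,z$. Assume the latter, and let $F=A^{-1}0$ be nonempty. Two classical processes lead from a point $x$ to $F$. One is the trajectory
$$u'(t)=-Au(t),\qquad u(0)=x, \tag{1}$$
and the other is the Halpern-type sequence
$$x_1=x,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)(x_n-\lambda_nAx_n). \tag{2}$$
Under the parameter conditions of Iiduka and Takahashi [11, Theorem 3.2], $\{x_n\}$ converges strongly to the metric projection $P_Fx$. Their paper, which also allows a constraint set, ends by asking how $\{u(t)\}$ and $\{x_n\}$ are related. In finite dimension, $u(t)$ has a limit $Qx\in F$ by [5], and it is elementary that
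$$\|Qx-P_Fx\|\le\|x-P_Fx\|. \tag{3}$$

Can one learn more about $Qx$ than (3) without following the trajectory? Behind this lies a more basic question. Can $u(t)$, or the iterate $S^Nx$ of a nonexpansive mapping, be approximated with far fewer than $t$, or $N$, evaluations? In quantum simulation this is called *fast-forwarding* [1, 3].

There are reasons to expect a positive answer in low dimension. Nonexpansive dynamics never amplify an error. A linear mapping of $\mathbf R^d$ is determined by $d$ evaluations, and convex gradient flows can be followed with geometrically growing steps. An $\varepsilon$-fixed point in the unit ball can be found with a number of evaluations polynomial in $d$ and $\ln(1/\varepsilon)$ [10]. The matching lower bound for Halpern's iteration [16] needs a dimension at least of the order of the number of evaluations; see also [12] for higher-order oracles. PSPACE-hardness is known for Lipschitz differential equations [13], limit cycles [15] and online gradient descent [6], but those results do not concern nonexpansive dynamics at constant accuracy.

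In this paper, we prove that the answer is negative already in polylogarithmic dimension. For fixed $\varepsilon,\eta\in(0,1)$ and large $t$, we construct 1-Lipschitz, $1/t$-inverse-strongly-monotone mappings in dimension $(\ln t)^{O(1/\eta)}$ with a common set of zeros and with $\|x-P_Fx\|=1$. Their trajectories are within $\varepsilon$ of their limits at time $t$. Nevertheless, $t^{1-\eta}$ queries do not suffice to locate $u(t)$ or $Qx$ within $1-\varepsilon$ (Theorem 4.1). Thus, at this cost, the limit of (2) is essentially the best possible worst-case approximation of the limit of (1). For nonexpansive mappings we obtain the lower bound $N^{1-\eta}$, whose exponent is optimal up to $\eta$ (Corollary 4.2). We also obtain PSPACE-hardness at constant accuracy for explicitly computable mappings (Theorem 4.3).

The proof lets the trajectory read the leaves of a tree and decode the label of its root. The labels of the children of each node form a word in a code of relative distance close to one. For this reason each level can be decoded by a nonexpansive mapping with almost no loss of norm, while a small set of leaves reveals nothing about the root.

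Several ingredients are borrowed. Nested secret sharing comes from [2, 17], and hard distributions on trees over larger alphabets appear in [8]. We also use the energy balance for interconnected dissipative systems [21], Chinese remainder codes [9], and the arithmetization of [18, 19]. The new step is to realize the whole decoding in one autonomous monotone equation of polylogarithmic dimension.

## 2. Preliminaries

All spaces are Euclidean, except in Theorem 4.5. We write $e_i$ for coordinate vectors, $a_+=\max\{a,0\}$, and $P$ for the metric projection onto the closed unit ball. When two points are compared, $\Delta$ denotes the difference between the values of a quantity at these points.

Let $A$ be monotone and Lipschitz on $\mathbf R^d$. Then (1) has a unique solution $u(t)=U(t)x$. The mappings $U(t)$ and the resolvents $J_\lambda=(I+\lambda A)^{-1}$ are nonexpansive and fix every point of $F$; see [4]. Hence $\|u(t)-z\|$ is nonincreasing for $z\in F$. If $Qx$ exists, this gives (3) and
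$$\|u(t)-Qx\|\le2\,\mathrm{dist}(u(t),F). \tag{4}$$

A *query* to $A$ is a pair $(z,\lambda)\in\mathbf R^d\times(0,\infty)$, and its answer is the triple
$$(Az,\ J_\lambda z,\ U(1)Pz).$$
Algorithms may be adaptive and randomized, and only their queries are counted. They may know everything except which member of a given family of mappings they are querying.

We measure signals as follows. Given $M\ge1$, put $E(t)=\exp(-t/M)$ for $t\ge0$ and $E(t)=0$ for $t<0$, and define
$$\|g\|_M=\Big(\frac2M\int_{\mathbf R}\|g(t)\|^2\,dt\Big)^{1/2}.$$
This norm is translation invariant, and $\|E\|_M=1$. Direct integration and the inequality $\min\{E,\beta\}^2\le\beta E$ give
$$\|E(\cdot-\xi)-E\|_M\le\sqrt{2|\xi|/M},\qquad \|\min\{E,\beta\}\|_M\le\sqrt{2\beta}. \tag{5}$$
If $Y\subset\mathbf R$ is periodic with period at most $M$ and has density at most $\beta$, then
$$\|E\,1_Y\|_M\le3\sqrt\beta, \tag{6}$$
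because $E^2$ varies by a factor less than 9 on each period in $[0,\infty)$.

Let $k,m,p,L$ be positive integers with $k<m<p$, and let $\Sigma$ be a finite set. A *code* is a family of sets $W_\ell(s)\subset\Sigma^m$, for $0\le\ell<L$ and $s\in\Sigma$, such that a word of $W_\ell(s)$ and a word of $W_\ell(s')$ agree in at most $k$ positions whenever $s\ne s'$.

Consider the complete $p$-ary tree of height $L$, whose leaves have height 0. A labelling of its nodes by $\Sigma$ is *admissible* if the following holds. Whenever a node of height $\ell+1$ has label $s$ and its children have labels $s_0,\dots,s_{p-1}$ from left to right,
$$(s_{j-1},s_{j-2},\dots,s_{j-m})\in W_\ell(s)\qquad(m\le j\le p-1). \tag{7}$$

For the statements on running time only, we use a theorem of Coppersmith, Howgrave-Graham and May [7, Theorem 1.1]. Given an integer $R>1$, a monic polynomial $g$ of degree $\nu$ modulo $R$, and $0<\beta\le1$, one can find all integers $i$ with
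$$|i|\le R^{\beta^2/\nu},\qquad \gcd(g(i),R)\ge R^\beta \tag{8}$$
in time polynomial in $\ln R$ and $\nu$.

## 3. Simulation Theorem

This section constructs the mappings on which all our lower bounds rest. Throughout, $\delta\le2^{-13}$ is the reciprocal of a positive integer. We need three lemmas. The first provides a nonexpansive decoder.

**Lemma 3.1.** *Let $\{V_i\}$ be finitely many compact, possibly empty, sets of unit vectors. Assume $|\langle v,v'\rangle|\le\delta^3$ for $v\in V_i$, $v'\in V_{i'}$ and $i\ne i'$. Put*
$$\mu_i(z)=\max\big(\{0\}\cup\{\langle Pz,v\rangle:v\in V_i\}\big),\qquad D(z)=(1-8\delta)\sum_i(\mu_i(z)-\delta)_+\,e_i.$$
*Then:*

*(a) for each $z$, at most $8/\delta^2$ indices satisfy $\mu_i(z)>\delta/2$;*

*(b) $D$ is nonexpansive, $D(0)=0$, and the coordinates of $D(z)$ lie in $[0,1]$;*

*(c) $\|D(av)-ae_i\|\le\min\{a,9\delta\}$ for $v\in V_i$ and $0\le a\le1$.*

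**Proof.** If $v_1,\dots,v_n$ are taken from distinct sets, their Gram matrix has norm at most $1+n\delta^3$. Hence
$$\sum_{j=1}^n\langle y,v_j\rangle^2\le(1+n\delta^3)\|y\|^2 \tag{9}$$
for every $y$. If $n$ indices satisfy $\mu_i(z)>\delta/2$, then $n\delta^2/4\le1+n\delta^3$. This gives (a).

By (a), $D(z)$ and $D(z')$ differ in at most $16/\delta^2$ coordinates. For each such coordinate $i$, choose $v_i\in V_i$ attaining the larger of $\mu_i(z)$ and $\mu_i(z')$. Then
$$|D_i(z)-D_i(z')|\le(1-8\delta)\,|\langle Pz-Pz',v_i\rangle|.$$
Since $(1-8\delta)^2(1+16\delta)\le1$, inequality (9) shows that $D$ is nonexpansive. The rest of (b) is clear. Finally, $D(av)=(1-8\delta)(a-\delta)_+e_i$ for $v\in V_i$, which gives (c). □

The second lemma provides a linear clock with very many almost orthogonal states. Given an integer $M_1\ge2$, put $B=\delta^{-4}$ and $n=\lceil\delta^{-7}\log_2M_1\rceil$. Let $q_1,\dots,q_n$ be the first $n$ primes greater than $n$. By Chebyshev's estimates they are at most $n^2$. Regarding complex spaces as real ones, define the unit vectors
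$$\theta_j(t)=(Bq_j)^{-1/2}\big(\exp(2\pi\mathrm i\,\nu t/q_j)\big)_{\nu=1}^{Bq_j},\qquad \theta(t)=n^{-1/2}(\theta_1(t),\dots,\theta_n(t)).$$
Then $\theta'=\Omega\theta$ for a skew-symmetric matrix $\Omega$ with $\|\Omega\|\le2\pi B$.

**Lemma 3.2.** *The sets $V_i=\theta([i+\delta,i+1-\delta])$, for integers $0\le i<M_1$, satisfy the assumption of Lemma 3.1. For rational $z$, the corresponding vector $D(z)$ can be computed within $2^{-b}$, as a sparse list of coordinates, in time polynomial in $1/\delta$, $\ln M_1$, $b$ and the length of $z$.*

**Proof.** Put $\xi=t-t'$. Summing a geometric series gives
$$|\langle\theta_j(t),\theta_j(t')\rangle|\le\frac1{Bq_j|\sin(\pi\xi/q_j)|}\le\frac1{2B\,\mathrm{dist}(\xi,q_j\mathbf Z)}. \tag{10}$$
Let $t,t'$ lie in two different intervals from the statement, so that $2\delta\le|\xi|\le M_1$. If $\mathrm{dist}(\xi,q_j\mathbf Z)<\delta$, then $q_j$ divides the integer nearest to $\xi$, and this integer is nonzero. This happens for at most $\log_2M_1$ indices $j$. Therefore
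$$|\langle\theta(t),\theta(t')\rangle|\le\delta^7+\delta^3/2\le\delta^3.$$

We turn to the computation. The maximum of $\langle y,\theta(t)\rangle$ or $\langle y,\theta_j(t)\rangle$ over a given interval of length at most one can be approximated in polynomial time. Indeed, the frequencies are at most $2\pi B$, so it suffices to maximize a Taylor polynomial of degree $O(B+b)$. It remains to find a short list containing every $i$ with $D_i(z)>0$.

Write $Pz=(z_1,\dots,z_n)$. By (10), for each $j$ the sets $\theta_j([r+\delta,r+1-\delta])$, $0\le r<q_j$, also satisfy the assumption of Lemma 3.1. If $z_j\ne0$, approximate the numbers $\mu_r(z_j/\|z_j\|)$ for this family. We obtain a set $I_j$ of residues which contains all $r$ with $\mu_r>3\delta/4$ and only those with $\mu_r>\delta/2$. If $z_j=0$, let $I_j$ be empty. In both cases $|I_j|\le8/\delta^2$.

Suppose $D_i(z)>0$, and let $\mathcal J$ be the set of $j$ with $i\bmod q_j\in I_j$. For some $t\in[i+\delta,i+1-\delta]$, the Cauchy–Schwarz inequality gives
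$$\delta<\langle Pz,\theta(t)\rangle\le\sqrt{|\mathcal J|/n}+3\delta/4.$$
Thus $|\mathcal J|>\delta^2n/16$.

Put $R=q_1\cdots q_n$. By the Chinese remainder theorem, construct a monic $g$ of degree $\nu=8/\delta^2$ which vanishes on $I_j$ modulo $q_j$ for every $j$. With $\beta=\delta^2/32$ we have
$$\gcd(g(i),R)\ge n^{|\mathcal J|}\ge R^\beta,\qquad R^{\beta^2/\nu}\ge2^{n\delta^7}\ge M_1.$$
So $i$ satisfies (8), and all such $i$ can be listed in polynomial time. □

The third lemma provides a variable that stores the norm of a signal.

**Lemma 3.3.** *For $\bar c>0$, put $\varphi(r,a)=\max_{0\le c\le\bar c}(ca-c^2r/2)$. Then:*

*(a) for any two points there is $c\in[0,\bar c]$ with $\Delta\varphi=c\,\Delta a-c^2\Delta r/2$;*

*(b) $\varphi\ge0$, and $\varphi(r,0)=0$ if and only if $r\ge0$;*

*(c) if $r'=\varphi(r,a(t))$ and $r(0)=0$, where $a$ is continuous with values in $[0,1]$, then $r(t)\ge(\int_0^ta^2)^{1/2}-1/\bar c$.*

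**Proof.** The number $\Delta\varphi$ lies between the values of $c\,\Delta a-c^2\Delta r/2$ at the two maximizers. So (a) follows from the intermediate value theorem. Part (b) is clear. In (c) we have $r\ge0$, and the choice $c=a/(r+1/\bar c)$ gives $r'\ge a^2/(2(r+1/\bar c))$. Hence the derivative of $(r+1/\bar c)^2$ is at least $a^2$. □

We are ready for the main construction.

**Theorem 3.4.** *Let $0<\varepsilon<1$. Fix a code whose parameters satisfy*
$$20(L+1)\sqrt\delta\le(\varepsilon/5)^4,\qquad m\ge k/\delta^3,\qquad p\ge m/\delta, \tag{11}$$
*and a nonempty set $\Sigma_*\subset\Sigma$. Put $t_0=p^{L+3}$. There are a dimension $d$, bounded by an absolute polynomial in $p$, $L$ and $|\Sigma|$, and orthonormal vectors $x$ and $\hat e_s$ $(s\in\Sigma_*)$ in $\mathbf R^d$, such that each admissible labelling determines a mapping $A:\mathbf R^d\to\mathbf R^d$ with the following properties.*

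*(i) $A$ is 1-Lipschitz and $1/t_0$-inverse-strongly-monotone, and $A^{-1}0$ is the convex cone $F$ generated by the $\hat e_s$. In particular, $P_Fx=0$.*

*(ii) $Qx$ exists, and $\|u(t)-Qx\|\le\varepsilon$ for $t\ge t_0$. Let $s$ be the label of the root. If $s\notin\Sigma_*$, then $Qx=0$. If $s\in\Sigma_*$, then $Qx=\rho\hat e_s$ with $1-\varepsilon\le\rho\le1$.*

*(iii) The answer to each query is determined by the labels of at most $24/\delta^2$ leaves. These leaves depend on the query but not on the labelling.*

*(iv) Suppose that $\varepsilon$ is rational, the sets $W_\ell(s)$ are given as lists, and a subroutine returns the label of any leaf. Then $x$, and $Az$ for rational $z$, can be computed within $2^{-b}$ in time polynomial in $p$, $L$, $|\Sigma|$, $b$ and the length of the input.*

**Proof.** Put
$$M=p^L,\quad \varrho=\sqrt{M/2},\quad \kappa=\delta/M,\quad K=(m/\delta)^2,\quad \gamma=(\varepsilon/5)^2,\quad \bar c=1/(\gamma\varrho).$$
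From (11) we get $p\ge\delta^{-4}$, $\delta^{-8}\le K\le p^2$, $\gamma\ge\delta$, $\bar c\le1$ and $\gamma M\ge1$. Number the nodes of each height from left to right, starting at 0. For $t\in\mathbf R$, let $\sigma_\ell(t)$ be the label of the node of height $\ell$ with number $\lfloor t/p^\ell\rfloor\bmod p^{L-\ell}$.

*Step 1. The system.* By a *filter* of rate $\Gamma$ we mean a vector variable $w$ with an input $a$ and an output $y$, governed by
$$w'=\sqrt\Gamma\,a-(\Gamma+\kappa)w,\qquad y=\sqrt\Gamma\,w. \tag{12}$$
The system has three parts.

The *source* is a variable $w_0$ in the space of Lemma 3.2, taken with $M_1=M/\delta$. Its equation and output are
$$w_0'=\Omega w_0-w_0/M,\qquad y_0=\sqrt{2/M-2\kappa}\;w_0.$$
Let $D$ be the decoder of that lemma. For a nonnegative vector $(z_i)_{0\le i<M_1}$, define $\Pi z\in\mathbf R^\Sigma$ by
$$(\Pi z)_s=\max\{z_i:\sigma_0(i)=s\},$$
where the empty maximum is 0. The maxima run over disjoint sets, so $\Pi$ is nonexpansive. Put $b_0=\Pi D(y_0)$. This is the only place where the labelling enters.

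For each $0\le\ell<L$ and $1\le h\le m$, take a *chain* of $K$ filters in $\mathbf R^\Sigma$, all of rate $K/(hp^\ell)$. The first has input $b_\ell/\sqrt m$, and each of the others has the preceding output as input. Let $Z_\ell\in(\mathbf R^\Sigma)^m$ consist of the last outputs of these $m$ chains. The sets
$$V_{\ell,s}=\{m^{-1/2}(e_{s_1},\dots,e_{s_m}):(s_1,\dots,s_m)\in W_\ell(s)\}\qquad(s\in\Sigma)$$
satisfy the assumption of Lemma 3.1, because $k/m\le\delta^3$. Let $D^\ell$ be their decoder, and put $b_{\ell+1}=D^\ell(Z_\ell)$.

For each $s\in\Sigma_*$, take a scalar filter of rate $1/(\gamma M)$ with input $(b_L)_s$ and output $y_s$. Add a scalar variable $r_s$ with
$$r_s'=\varphi(r_s,a_s),\qquad a_s=(y_s-\gamma)_+.$$

From now on, $w$ denotes the vector of all source and filter variables, $r=(r_s)$, $a=(a_s)$ and $z=(w,r)$. The system has the form $z'=-A_0z$, and its $w$-part is an autonomous equation $w'=-Gw$. Its dimension is at most $2Bn^3+LmK|\Sigma|+2|\Sigma|$, which is polynomially bounded as claimed. We define
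$$Az=\frac{A_0(\varrho z)}{4K\varrho}.$$
Let $x$ have source component $\theta(0)$ and all other components zero. Let $\hat e_s$ be the coordinate vector of $r_s$.

*Step 2. Proof of (i).* Consider the mapping that sends the outputs of the source and of all filters to the inputs of all filters together with $a$. It fixes 0. It is nonexpansive, since each output is used once, through nonexpansive mappings, and $b\mapsto(b/\sqrt m,\dots,b/\sqrt m)$ is an isometry.

In the notation of (12), a single filter satisfies
$$-2\langle\Delta w,\Delta w'\rangle\ge\|\Delta y\|^2-\|\Delta a\|^2+2\kappa\|\Delta w\|^2.$$
The source satisfies $-2\langle\Delta w_0,\Delta w_0'\rangle=\|\Delta y_0\|^2+2\kappa\|\Delta w_0\|^2$. Adding these relations gives, for the whole system,
$$2\langle\Delta w,\Delta G\rangle\ge2\kappa\|\Delta w\|^2+\|\Delta a\|^2. \tag{13}$$

Choose $c_s$ by Lemma 3.3(a), and put $\omega_s=\Delta a_s-c_s\Delta r_s$. Then
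$$-2\Delta r_s\,\Delta r_s'=\omega_s^2-(\Delta a_s)^2,\qquad \Delta r_s'=c_s(\Delta a_s+\omega_s)/2.$$
Together with (13), the first identity yields
$$\langle\Delta z,\Delta A_0\rangle\ge\kappa\|\Delta w\|^2+\|\omega\|^2/2.$$
All rates are at most $K$, and $2\pi B+1\le K$. Hence $\|\Delta G\|\le3K\|\Delta w\|$. Also $\|\Delta a\|\le\|\Delta w\|$, since $\gamma M\ge1$. By the second identity,
$$\|\Delta A_0\|^2\le10K^2\|\Delta w\|^2+\|\omega\|^2\le\frac{10K^2}{\kappa}\langle\Delta z,\Delta A_0\rangle.$$
As $\|\omega\|\le\sqrt2\,\|\Delta z\|$, the mapping $A_0$ is $4K$-Lipschitz. So $A$ is 1-Lipschitz and inverse-strongly-monotone with constant $2\kappa/(5K)\ge1/t_0$.

By (13), the only zero of $G$ is 0. Lemma 3.3(b) now gives $A^{-1}0=\{(0,r):r\ge0\}=F$.

*Step 3. Decoding.* Let $z(t)$ solve $z'=-A_0z$ with $z(0)=\varrho x$, so that $u(t)=z(t/(4K))/\varrho$. Extend all signals by zero to $t<0$, and put $b_\ell^*(t)=E(t)e_{\sigma_\ell(t)}$. We claim that
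$$\|b_\ell-b_\ell^*\|_M\le20(\ell+1)\sqrt\delta\qquad(0\le\ell\le L). \tag{14}$$

We have $y_0=\sqrt{1-\delta}\,E\theta$, so $\|y_0-E\theta\|_M\le\delta$. Suppose that $0\le t<M_1$ and that $t$ has distance at least $\delta$ from $\mathbf Z$. Then Lemma 3.1(c) gives
$$\|\Pi D(E(t)\theta(t))-b_0^*(t)\|\le\min\{E(t),9\delta\}.$$
At all other times the left side is at most $2E(t)$. By (5) and (6),
$$\|b_0-b_0^*\|_M\le\delta+\sqrt{18\delta}+6\sqrt{2\delta}+2\exp(-1/\delta)\le20\sqrt\delta.$$

Now fix $\ell<L$ and put $\tau=p^\ell$. The set of $t$ with $\sigma_\ell(t-\xi)\ne\sigma_\ell(t)$ is contained in a $\tau$-periodic set of density at most $|\xi|/\tau$. Hence (5) and (6) give
$$\|b_\ell^*(\cdot-\xi)-b_\ell^*\|_M\le\sqrt{2|\xi|/M}+3\sqrt{2|\xi|/\tau}\le6\sqrt{|\xi|/\tau}. \tag{15}$$

A filter starting at zero convolves its input with $\Gamma\exp(-(\Gamma+\kappa)t)1_{t\ge0}$. So the $h$-th chain acts as the linear operator
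$$\mathcal G_hg=\mathbf E\,[\exp(-\kappa\Xi)\,g(\cdot-\Xi)],$$
where $\Xi$ is a sum of $K$ independent exponential random variables, each of mean $h\tau/K$. This operator has norm at most 1. The variable $\Xi$ has mean $h\tau\le\delta M$ and standard deviation $h\tau/\sqrt K\le\delta\tau$. By (15), Jensen's inequality and (5),
$$\|\mathcal G_hb_\ell^*-E\,e_{\sigma_\ell(\cdot-h\tau)}\|_M\le\kappa h\tau+6\sqrt\delta+\sqrt{2\delta}\le8\sqrt\delta.$$
Put $v(t)=m^{-1/2}(e_{\sigma_\ell(t-h\tau)})_{h=1}^m$. It follows that
$$\|Z_\ell-Ev\|_M\le\|b_\ell-b_\ell^*\|_M+8\sqrt\delta.$$

If $\lfloor t/\tau\rfloor\bmod p\ge m$, then $v(t)\in V_{\ell,\sigma_{\ell+1}(t)}$ by (7). The other times form a set of period $p\tau\le M$ and density $m/p\le\delta$. Arguing as for the source, we obtain
$$\|D^\ell(Ev)-b_{\ell+1}^*\|_M\le\sqrt{18\delta}+6\sqrt\delta\le11\sqrt\delta.$$
Since $D^\ell$ is nonexpansive, (14) follows by induction.

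*Step 4. Proof of (ii).* Let $\sigma$ be the label of the root. By (11) and (14), $\|b_L-Ee_\sigma\|_M\le\gamma^2$. For $s\in\Sigma_*$ we have
$$y_s=\mathbf E\,[\exp(-\kappa\Xi)\,(b_L)_s(\cdot-\Xi)],$$
where $\Xi$ is now exponential with mean $\gamma M$. In particular, $0\le a_s\le1$.

If $s\ne\sigma$, the Cauchy–Schwarz inequality gives
$$y_s(t)\le(2\gamma M)^{-1/2}\varrho\gamma^2\le\gamma$$
for all $t$. Hence $a_s$ and $r_s$ vanish identically.

If $s=\sigma$, then (5) gives
$$\|y_s-E\|_M\le\gamma^2+\kappa\gamma M+\sqrt{2\gamma}\le2\sqrt\gamma,\qquad \|a_s-E\|_M\le2\sqrt\gamma+\sqrt{2\gamma}\le4\sqrt\gamma.$$
The function $r_s$ is nondecreasing and at most $\|z(0)\|=\varrho$. By Lemma 3.3(c), its limit is at least $\varrho(1-4\sqrt\gamma-\gamma)\ge\varrho(1-\varepsilon)$.

Finally, (13) gives $\|w(t)\|\le\varrho\exp(-\kappa t)$. So $Qx$ exists and has the stated form. For $t\ge t_0$, inequality (4) yields
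$$\|u(t)-Qx\|\le2\exp(-\kappa t_0/(4K))\le2\exp(-1/\delta)\le\varepsilon.$$

*Step 5. Proof of (iii) and (iv).* Given a point $z$, let $y_0$ be the source output of the state $\varrho z$. Let $\mathcal I(z)$ be the set of leaves $i\bmod M$ with $\mu_i(y_0)>\delta/2$. This set does not depend on the labelling and has at most $8/\delta^2$ elements. Its labels determine $Az$. They also determine $A$ at every point whose source output is within $\delta/2$ of $y_0$, because each $\mu_i$ is 1-Lipschitz.

The source component of $A$ is linear, involves no other variable, and does not depend on the labelling. So the source component of $J_\lambda z$, and with it $\mathcal I(J_\lambda z)$, is the same for all labellings. If two labellings agree on this set, a solution of $y+\lambda Ay=z$ for one of them is a solution for the other.

Along $U(t)Pz$, $0\le t\le1$, the source output has norm at most 1 and moves by at most $(2\pi B+1)/(4K)\le\delta/2$. Hence two labellings that agree on $\mathcal I(Pz)$ give the same trajectory on $[0,1]$. The union of these three sets of leaves proves (iii).

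For (iv), the vector $b_0$ is computed by Lemma 3.2 and the subroutine. The decoders $D^\ell$ are computed by running through the lists. All remaining operations are elementary, and they are Lipschitz with constants of polynomial bit length. □

## 4. Applications

We now feed two kinds of labellings into Theorem 3.4. The first kind is random and gives an unconditional lower bound.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $\varepsilon,\eta\in(0,1)$, and let $t$ be sufficiently large in terms of $\varepsilon$ and $\eta$. Then there are $d\le(\ln t)^{c/\eta}$, a unit vector $x\in\mathbf R^d$, a closed convex cone $F$ with $P_Fx=0$, and a finite family $\mathcal A$ of 1-Lipschitz, $1/t$-inverse-strongly-monotone mappings of $\mathbf R^d$, each with set of zeros $F$, such that:*

*(i) for each $A\in\mathcal A$, we have $\|u(t)-Qx\|\le\varepsilon$, and either $Qx=P_Fx$ or $\|Qx-P_Fx\|\ge1-\varepsilon$;*

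*(ii) every algorithm that makes at most $t^{1-\eta}$ queries and answers whether $Qx=P_Fx$ errs with probability at least $1/2$ for some $A\in\mathcal A$;*

*(iii) for every algorithm that makes at most $t^{1-\eta}$ queries and returns a point, there is $A\in\mathcal A$ for which, with probability at least $1-\varepsilon$, this point is farther than $1-\varepsilon$ from both $u(t)$ and $Qx$.*

**Proof.** Put $\Lambda=\lceil\ln t\rceil$, $\delta=\Lambda^{-3}$, $k=\Lambda^{\lceil26/\eta\rceil}$ and $m=k/\delta^3$. Choose a prime $p\in[m/\delta,2m/\delta]$, and let $L$ be the largest integer with $p^{L+3}\le t$. For large $t$ we have $1\le L\le\Lambda$, and (11) holds with $\varepsilon/4$ in place of $\varepsilon$. Moreover, $p\le k\Lambda^{13}\le k^{1+\eta/2}$. Hence, for large $t$,
$$(k+1)^L\ge(t/p^4)^{1-\eta/2}>24\,\delta^{-2}\,t^{1-\eta}. \tag{16}$$

Let $\Sigma$ be the field $\mathbf F_p$, and let $\Sigma_*=\mathbf F_p\setminus\{0\}$. Let $W_\ell(s)$ consist of the words $(g(-1),\dots,g(-m))$, where $g\in\mathbf F_p[X]$ has degree at most $k$ and its coefficient of $X^k$ is $s$. This is a code, since a nonzero polynomial of degree $k$ has at most $k$ roots.

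Given the label of the root, label the tree downward as follows. A node with label $s$ independently draws a uniformly random polynomial $g$ of the above kind, and gives the label $g(j)$ to its child $j$. Since $g(j+X)$ has the same coefficient of $X^k$ as $g(X)$, the labelling is admissible. Let $\mathcal A$ consist of the mappings that Theorem 3.4, applied with $\varepsilon/4$, assigns to all such labellings. This gives the bound on $d$ and (i).

We show that the labels of any fewer than $(k+1)^\ell$ leaves below a node of height $\ell$ have a joint law that does not depend on the label of that node. For $\ell=0$ there is nothing to prove. For $\ell\ge1$, at most $k$ children have $(k+1)^{\ell-1}$ or more of the selected leaves below them. Conditionally on the labels of all children, the subtrees are independent. By induction, the conditional law of the selected labels depends only on the labels of those at most $k$ children. By interpolation, the latter labels are independent and uniform, whatever the label of the parent is. This proves the claim.

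Fix the random choices of an algorithm. By Theorem 3.4(iii) and (16), it can be simulated by a decision tree that reads fewer than $(k+1)^L$ leaves along each branch. Each branch is the event that certain specified leaves have specified labels. So its probability does not depend on the label of the root, and neither does the law of the output.

Taking the root label uniform on $\{0,1\}$ gives average error probability $1/2$, which proves (ii).

For (iii), take the root label $s$ uniform on $\Sigma_*$. Both $u(t)$ and $Qx$ are within $\varepsilon/2$ of $\hat e_s$. So an output within $1-\varepsilon$ of either one is within $1-\varepsilon/2$ of $\hat e_s$. The mean squared distance from any point to $j$ orthonormal vectors is at least $1-1/j$. Hence a point is within $1-\varepsilon/2$ of at most $2/\varepsilon$ of the vectors $\hat e_s$. Since the output is independent of $s$, the average success probability is at most $2/(\varepsilon(p-1))$. This is at most $\varepsilon$ for large $t$. □

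The discrete version follows at once.

**Corollary 4.2.** *Let $\varepsilon,\eta\in(0,1)$ and let $N$ be a sufficiently large integer. There are $d\le(\ln N)^{c/\eta}$ and a unit vector $x\in\mathbf R^d$ with the following property. For every randomized algorithm that makes at most $N^{1-\eta}$ evaluations, there is a nonexpansive self-mapping $S$ of the unit ball of $\mathbf R^d$, with $S0=0$, for which the output is farther than $1-\varepsilon$ from $S^Nx$ with probability at least $1-\varepsilon$.*

**Proof.** Apply Theorem 4.1(iii) with $t=N$, and let $S$ be the restriction of $U(1)$ to the unit ball. An evaluation of $S$ costs one query, and $S^Nx=u(N)$. □

**Remark.** Both constants in Corollary 4.2 are essentially sharp. With $N$ evaluations one finds $S^Nx$ exactly, and with none one finds the point 0, which is within 1 of it.

Next we show that the difficulty remains when the mapping is given by an efficient program. Recall that deciding the truth of a closed quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [20].

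**Theorem 4.3.** *Fix a rational $\varepsilon\in(0,1)$. To each such formula $\Psi$ one can assign integers $d$ and $t_0$, a unit vector $x\in\mathbf R^d$ and a mapping $A:\mathbf R^d\to\mathbf R^d$ such that:*

*(i) $d$ in unary and $t_0$ in binary are computable in polynomial time, and $x$ and $Az$, for rational $z$, are computable within $2^{-b}$ in time polynomial in $b$ and the lengths of $\Psi$ and $z$;*

*(ii) $A$ is 1-Lipschitz and $1/t_0$-inverse-strongly-monotone, $F=A^{-1}0$ is a ray with $P_Fx=0$, and $\|u(t)-Qx\|\le\varepsilon$ for $t\ge t_0$;*

*(iii) $Qx=P_Fx$ if $\Psi$ is false, and $\|Qx-P_Fx\|\ge1-\varepsilon$ if $\Psi$ is true.*

**Proof.** We may assume that each variable occurs at most three times. Indeed, replace each occurrence by a new innermost existential variable, and join every old variable to its copies by a cycle of implications.

Let $Y_1,\dots,Y_n$ be the variables, and put $L=n(n+1)$ and $k=3$. Choose $1/\delta$ polynomially large so that the first inequality of (11) holds. Put $m=3/\delta^3$, and choose a prime $p\in[m/\delta,2m/\delta]$.

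We use the arithmetization of [19] over $\mathbf F_p$. Write the literals as $Y_i$ and $1-Y_i$. Let $f_0$ be the product, over all clauses, of $1-\prod(1-\text{literal})$. For a polynomial $f$, let $f^0$ and $f^1$ be the results of substituting $Y_i=0$ and $Y_i=1$. Define
$$\forall_if=f^0f^1,\qquad \exists_if=1-(1-f^0)(1-f^1),\qquad \mathrm R_if=(1-Y_i)f^0+Y_if^1.$$
For $i=n,n-1,\dots,1$, apply $\mathrm R_1,\dots,\mathrm R_n$ and then the quantifier of $Y_i$. This produces polynomials $f_0,\dots,f_L$, each of degree at most 3 in every variable. The operators $\mathrm R_i$ do not change values at Boolean points, so $f_L(0)$ is the truth value of $\Psi$.

For each $\ell<L$ there are an index $i_\ell$ and an explicit function $\psi_\ell$ such that, for $y\in\mathbf F_p^n$,
$$f_{\ell+1}(y)=\psi_\ell(g(0),g(1),y_{i_\ell}).$$
Here $g(X)$ is $f_\ell$ evaluated at $y$ with the coordinate $i_\ell$ replaced by $X$.

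Give each node a point $y\in\mathbf F_p^n$ and a tag $\zeta\in\mathbf F_p$. At the root both are zero. If a node of height $\ell+1$ has point $y$ and tag $\zeta$, then its child $j$ has the point $y$ with the coordinate $i_\ell$ replaced by $j$. The tag of this child is $\tilde g(j)$, where
$$\tilde g(X)=X^3+\zeta X+y_{i_\ell}.$$
Label a node of height $\ell$ by $(f_\ell(y),\zeta)\in\Sigma=\mathbf F_p^2$. The label of a leaf is then computable in polynomial time.

Consider all words
$$\big(g(j-h),\ \tilde g(j-h)\big)_{h=1}^m,$$
where $j\in\mathbf F_p$, $g$ is any polynomial of degree at most 3, and $\tilde g=X^3+\zeta X+\chi$ with $\zeta,\chi\in\mathbf F_p$. Put such a word in $W_\ell(s)$ for $s=(\psi_\ell(g(0),g(1),\chi),\zeta)$.

Any four positions of the word determine the polynomials $g(j+X)$ and $\tilde g(j+X)$. The coefficient of $X^2$ in the latter is $3j$. So these positions determine $j$, $g$, $\zeta$ and $\chi$, and hence $s$. We therefore have a code with $k=3$ and at most $p^7$ words at each level, and the labelling is admissible by construction. The root has label $(1,0)$ if $\Psi$ is true and $(0,0)$ otherwise. Theorem 3.4 with $\Sigma_*=\{(1,0)\}$ completes the proof. □

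**Corollary 4.4.** *For nonexpansive self-mappings $S$ of the unit ball that are computable in polynomial time as in Theorem 4.3(i), with $d$ in unary and $N$ in binary, approximating $S^Nx$ within any fixed error smaller than $1/2$ is PSPACE-hard.*

**Proof.** In Theorem 4.3, put $\lambda=t_0^{-2}$, $N=t_0^3$ and $S=I-\lambda A$. Since $\lambda\le2/t_0$, the mapping $S$ is nonexpansive [11, (3)], and it fixes 0.

We have $\|u'(t)\|\le\|u(t)\|\le1$ and $A$ is 1-Lipschitz, so $\|u(t+\lambda)-Su(t)\|\le\lambda^2/2$. Therefore
$$\|S^Nx-u(t_0)\|\le N\lambda^2/2=1/(2t_0)\le\varepsilon.$$
Thus $\|S^Nx\|\le2\varepsilon$ if $\Psi$ is false, and $\|S^Nx\|\ge1-3\varepsilon$ if $\Psi$ is true. It remains to take $\varepsilon$ small. □

Finally, we check that the lower bound of Theorem 4.1 cannot hold for gradients. The argument is a standard variable-step estimate of the kind developed in [14], and it is included for comparison.

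**Theorem 4.5.** *Let $A=\nabla f$ be 1-Lipschitz, where $f$ is a convex functional on a real Hilbert space with a nonempty set $F$ of minimizers. For $t\ge1$ and $0<\varepsilon<1$, a point within $\varepsilon\|x-P_Fx\|$ of $u(t)$ can be found with at most $1+3\varepsilon^{-2}\ln(2t/\varepsilon)$ evaluations of resolvents.*

**Proof.** Put $R=\|x-P_Fx\|$ and $g(s)=f(u(s))-\min f$. The function $g$ is nonincreasing, and
$$\frac{d}{ds}\|u(s)-y\|^2\le2\big(f(y)-f(u(s))\big) \tag{17}$$
for every $y$. Taking $y=P_Fx$ gives $\int_0^\infty g\le R^2/2$.

Put $t_1=\varepsilon/2$ and $z_1=x$. Until the time $t$ is reached, define
$$t_{n+1}=\min\{(1+\varepsilon^2/2)t_n,\ t\},\qquad \lambda_n=t_{n+1}-t_n,\qquad z_{n+1}=J_{\lambda_n}z_n.$$
The number of steps is at most the one stated. Since $\|u'\|\le R$, we have $\|z_1-u(t_1)\|\le\varepsilon R/2$. By convexity,
$$\|z_{n+1}-u(t_n)\|^2\le\|z_n-u(t_n)\|^2+2\lambda_n\big(f(u(t_n))-f(z_{n+1})\big).$$
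Integrating (17) over $[t_n,t_{n+1}]$ with $y=z_{n+1}$ and adding, we get
$$\|z_{n+1}-u(t_{n+1})\|^2\le\|z_n-u(t_n)\|^2+\varepsilon^2t_n\big(g(t_n)-g(t_{n+1})\big).$$
Moreover,
$$\sum_nt_n\big(g(t_n)-g(t_{n+1})\big)\le-\int_0^ts\,g'(s)\,ds\le\int_0^\infty g\le R^2/2.$$
So the final squared error is at most $3\varepsilon^2R^2/4$. □

**Note.** The mappings in Theorem 4.1 are normalized by their Lipschitz constant. The mapping $A/t$ is 1-inverse-strongly-monotone, and its trajectory reaches $u(t)$ at time $t^2$. With that normalization, our bound on the number of evaluations and resolvents has exponent $1/2-\eta$ in the time, and we do not know whether this exponent is optimal. Our mappings are also nonlinear. We leave open whether prediction at constant accuracy is PSPACE-hard for an affine inverse-strongly-monotone mapping constrained to an explicitly given polyhedron.
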